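# The Small-Data Threshold for Abstract Navier-Stokes-Type Saddle-Point Problems: Optimal Residuals and Lower Bounds for Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the abstract nonlinear saddle-point problem for which Du and Huang proved convergence of a generalized Arrow-Hurwicz method under the small-data condition $\Lambda<1$. Let $\mathcal E(\Lambda)$ be the best relative residual that can be guaranteed over all instances with parameter at most $\Lambda$, no compactness being assumed. We prove that $\mathcal E(\Lambda)=0$ exactly when $\Lambda\le1$, that $\mathcal E(\Lambda)\asymp(\Lambda-1)^{3/2}$ as $\Lambda\downarrow1$, and that $1-\mathcal E(\Lambda)\asymp\Lambda^{-2/5}$ as $\Lambda\to\infty$. Near the threshold, an Arrow-Hurwicz method with one defect correction attains the optimal order in a number of steps independent of the dimension. For every $\Lambda>1$, a deterministic method that sees the nonlinearity only through linearized problems needs, in the worst case, $\Omega(n)$ of them in dimension $n$ to go below our residual bound. Reaching an inverse polynomial residual from explicit data is PPAD-complete. The finite-dimensional hard instances are Galerkin discretizations of the steady Navier-Stokes equations on specially constructed spaces.

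**AMS subject classifications:** 65J15, 65N30, 65Y20, 47H10, 76D05

**Key words:** Nonlinear saddle-point problems, small-data condition, Arrow-Hurwicz method, defect correction, complexity lower bounds.

## 1 Introduction

The purpose of this paper is to determine how accurately, and at what cost, the following abstract problem can be solved when its data are not small.

**Problem P.** Find $(u,p)\in V\times Q$ such that
$$a_0(u,v)+N(u;u,v)-b(v,p)=\langle f,v\rangle\quad\forall v\in V,\tag{1.1}$$
$$b(u,q)=0\quad\forall q\in Q.\tag{1.2}$$

The real Hilbert spaces $V$ and $Q$ may have any dimension, and $f\in V'$. The bilinear forms $a_0,b$ and the trilinear form $N$ satisfy, with positive constants,
$$\alpha_0\|v\|^2\le a_0(v,v),\qquad |a_0(u,v)|\le\alpha_1\|u\|\|v\|,\tag{1.3}$$
$$|N(u;v,w)|\le\mathcal N\|u\|\|v\|\|w\|,\qquad N(u;v,w)=-N(u;w,v),\tag{1.4}$$
$$\beta\|q\|\le\|b(\cdot,q)\|_{V'}\le\alpha_2\|q\|.\tag{1.5}$$

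Du and Huang [8] used this framework to treat the steady Navier-Stokes and magnetohydrodynamic equations together with their mixed, variational multiscale and defect-correction discretizations. Extending work of Temam [22] and of Chen, Huang and Sheng [4], they proved unique solvability and geometric convergence of an Arrow-Hurwicz iteration when
$$\Lambda:=\alpha_0^{-2}\mathcal N\|f\|_{V'}<1.\tag{1.6}$$
Their applications, however, are aimed at high Reynolds numbers, where (1.6) fails.

Later work has accelerated the iteration [11] and widened the framework. For example, Badea [2] allows more general operators, taking unique solvability as a hypothesis that is verified for small data. There are also solvers for large data that rely on a good initial guess [19] or on measurements of the solution [10]. Existence for large data is classical if $N$ is weakly continuous [12, Chapter IV], but that property gives no estimate in terms of the constants in (1.3)–(1.5). It is therefore natural to ask whether a better algorithm or a better proof could carry the abstract theory past (1.6).

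To make the question precise, let $V_{\ker}=\{v:\ b(v,q)=0\ \forall q\in Q\}$ and define the relative residual
$$\mathcal R(u,p)=\frac{\|a_0(u,\cdot)+N(u;u,\cdot)-b(\cdot,p)-f\|_{V'}+\alpha_0\operatorname{dist}(u,V_{\ker})}{\|f\|_{V'}}.$$
Thus $\mathcal R(0,0)=1$. Let $\mathcal P(\Lambda)$ be the class of instances with $f\ne0$ and parameter at most $\Lambda$, and put
$$\mathcal E(\Lambda)=\sup_{\mathcal P(\Lambda)}\ \inf_{(u,p)}\mathcal R(u,p).$$
Our main result (Theorems 2.2 and 3.2) is that, with absolute constants $c_0,C_0>0$ and for all $\Lambda\ge1$,
$$c_0\min\{1,\Lambda-1\}^{3/2}\le\mathcal E(\Lambda)\le(\Lambda-1)^{3/2},\tag{1.7}$$
$$1-C_0\Lambda^{-2/5}\le\mathcal E(\Lambda)\le1-\tfrac1{32}\Lambda^{-2/5}.\tag{1.8}$$
So for every $\Lambda>1$ there is an infinite-dimensional instance without even approximate solutions. Both upper bounds come from artificial viscosity. Near the threshold, one defect correction attains the optimal order, and it can be carried out by Arrow-Hurwicz steps (Theorem 3.1).

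In finite dimensions a solution always exists, and the obstruction becomes one of cost. To go below the lower bounds in (1.7)–(1.8) in dimension $n$, every deterministic method based on linearized problems needs $\Omega(n)$ of them in the worst case (Theorem 4.1). This covers the Arrow-Hurwicz, Picard and Newton iterations, Anderson acceleration and continuation. With explicit coefficients and inverse polynomial tolerance, the problem is PPAD-complete for each $\Lambda>1$ (Theorem 4.2). These are statements about the class $\mathcal P(\Lambda)$. They apply to certain Galerkin discretizations of the Navier-Stokes equations (Theorem 5.1), but we make no such claim for standard finite element spaces.

Several ideas come from fixed point theory and optimization. The function $\mathcal E$ is an analogue of Goebel's minimal displacement [13]. Lipschitz self-maps of a ball without approximate fixed points are known from [3, 16, 18], and Lemma 2.1 is a local variant that uses the familiar device of an infinitely long path. Such paths also underlie the query lower bounds of Hirsch, Papadimitriou and Vavasis [14]. The adversarial rotations in Section 4 are due to Nemirovski and Yudin [17]. Changes of complexity at the contraction threshold are studied for other classes of maps in [1, 7]. The difficulty here is that the map must be exactly quadratic, conserve energy, be controlled on the whole space, and have $\Lambda$ close to one.

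Section 2 deals with existence and nonexistence. Section 3 presents the method and the upper bounds, and Section 4 the complexity bounds. Applications are given in Section 5 and conclusions in Section 6.

## 2 Existence and nonexistence of solutions to problem P

### 2.1 Preliminaries and the case $\Lambda\le1$

By enlarging $\mathcal N$, we may assume that an instance in $\mathcal P(\Lambda)$ has parameter exactly $\Lambda$. Substitute $u=\alpha_0\tilde u/\mathcal N$ and $p=\alpha_0^2\tilde p/\mathcal N$, and divide (1.1) by $\alpha_0^2/\mathcal N$. This preserves $\mathcal R$ and gives the normalization
$$\alpha_0=\mathcal N=1,\qquad\|f\|_{V'}=\Lambda.\tag{2.1}$$

Define $F:V_{\ker}\to V_{\ker}$ by $(F(u),v)=a_0(u,v)+N(u;u,v)-\langle f,v\rangle$. By (1.5), the functionals $b(\cdot,p)$ are exactly those that vanish on $V_{\ker}$. Hence each zero of $F$ has a unique pressure, and
$$\min_p\mathcal R(u,p)=\|F(u)\|/\|f\|_{V'}\qquad\forall u\in V_{\ker}.\tag{2.2}$$
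Antisymmetry gives, for $d=u-v$ and every real $t$,
$$(F(u)-F(v),d)=a_0(d,d)+N(d;v+td,d).\tag{2.3}$$
Every solution satisfies $\|u\|\le\|f\|_{V'}/\alpha_0$. We shall use the fact that problem P has a unique solution if $\Lambda<1$ [8, Theorem 2.2]. It extends easily to the endpoint.

**Theorem 2.1.** *If $\Lambda\le1$, then problem P has a unique solution.*

*Proof.* Assume (2.1) with $\Lambda=1$. For $u,v$ in the unit ball of $V_{\ker}$ and $d=u-v$, the parallelogram law gives $\|v+d/2\|\le1-\|d\|^2/8$. By (2.3),
$$\|u-v\|^3\le8\|F(u)-F(v)\|.$$
This proves uniqueness. For $0<t<1$, let $u_t$ be the solution with force $tf$. Then $\|u_t-u_{t'}\|^3\le8|t-t'|$, so $u_t$ converges to a zero of $F$ as $t\uparrow1$. $\square$

We call an instance *plain* if $Q=\{0\}$ and $a_0$ is the inner product. Writing $N(u,v)$ for the Riesz representative of $N(u;v,\cdot)$, we then have
$$F(u)=u+N(u,u)-f.$$
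The parameter is $\|N\|\|f\|$, where $\|N\|$ is the best constant in (1.4). Replacing $F(u)$ by $F(\lambda u)/\lambda$ rescales $f$ and preserves both the parameter and the relative residuals. All our hard instances are plain. A nontrivial constraint can be added by taking an orthogonal sum with an unforced Stokes problem.

For Section 4 we must keep track of a band structure. A *graded space* is an orthogonal sum $H=\bigoplus_{i\ge0}H_i$ with $1\le\dim H_i\le D$. We write $H^k=H_0\oplus\dots\oplus H_k$. A trilinear form is *$r$-banded* if it vanishes on $H_i\times H_j\times H_l$ whenever the largest of $i,j,l$ occurs only once and exceeds the smallest by more than $r$. A bilinear map $P$ is banded if the form $(P(x,y),z)$ is. A *banded instance* is a plain instance on a graded space with $N$ banded and $f\in H_0$.

### 2.2 A map without approximate fixed points

Let $\mathbb B$ be the closed unit ball of $\ell^2$, graded by its standard basis $\mathbf e_0,\mathbf e_1,\dots$. Define a curve by $\gamma(t)=\mathbf e_0$ for $t\le0$ and
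$$\gamma(j+\theta)=\cos\tfrac{\pi\theta}2\,\mathbf e_j+\sin\tfrac{\pi\theta}2\,\mathbf e_{j+1},\qquad j=0,1,\dots,\quad0\le\theta\le1.$$
Let $\psi$ equal $0$ on $[0,2/3]$, equal $1$ on $[5/6,1]$, and be affine in between. For $x\in\mathbb B$ set
$$\omega_j(x)=\psi(x_j^2+x_{j+1}^2),\qquad J(x)=\{j:\omega_j(x)>0\}.$$
Since $\|x\|\le1$, any two elements of $J(x)$ differ by at most one. Put
$$m=\min\Big\{1,\sum_j\omega_j\Big\},\qquad t=\frac{\sum_j(j+\frac12)\omega_j}{\sum_j\omega_j},$$
$$T^\flat(x)=\min\{1,2m\}\,\gamma\big(t-2+(8m-4)_+\big),\qquad T(x)=(1-2m)_+\mathbf e_0+T^\flat(x),$$
where $T^\flat(x)=0$ if $m=0$. Both maps are continuous from $\mathbb B$ into $\mathbb B$.

**Lemma 2.1.** *For all $x\in\mathbb B$ we have $\|T(x)-x\|\ge1/20$.*

*Proof.* Suppose that $\|T(x)-x\|<1/20$.

Assume first that $T(x)$ lies on $\gamma$. Then $x_j^2+x_{j+1}^2\ge(19/20)^2>5/6$ for some $j$. Hence $m=1$ and $T(x)=\gamma(t+2)$. For $j=\min J(x)$ we have $t+2\ge j+5/2$, so the coordinates $j$ and $j+1$ of $T(x)$ vanish.

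If $T(x)$ does not lie on $\gamma$, then $0<m<1/2$ and $t>2$, and $T(x)$ is a combination of $\mathbf e_0$ and $\gamma(t-2)$. For $j=\max J(x)$ we have $j\ge2$ and $t-2\le j-3/2$. Again the coordinates $j$ and $j+1$ of $T(x)$ vanish.

In both cases $\|T(x)-x\|^2\ge x_j^2+x_{j+1}^2>2/3$, a contradiction. $\square$

A *circuit* computes from $x\in\ell^2$ the signals
$$y^0=x,\qquad y^k=P_k(\xi^k,\zeta^k),\quad1\le k\le q.$$
Each $P_k:\ell^2\times\ell^2\to\ell^2$ is a bounded banded bilinear map. The inputs $\xi^k,\zeta^k$ are fixed linear combinations, with real coefficients, of $\mathbf e_0,y^0,\dots,y^{k-1}$. The output $\xi^0$ is such a combination of $\mathbf e_0,y^0,\dots,y^q$.

Let $\Sigma(y)=2y/(1+\|y\|^2)$. This map is $2$-Lipschitz and takes all of $\ell^2$ into $\mathbb B$.

**Lemma 2.2.** *There is a circuit whose output satisfies $\|\Sigma(\xi^0(x))-T(x)\|\le1/50$ on $\mathbb B$.*

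*Proof.* For a bounded sequence $(c_i)$ and fixed integers $a,b$, the bilinear maps sending $(y,z)$ to
$$(c_iy_{i+a}z_{i+b})_{i\ge0},\qquad\Big(\sum_ic_iy_iz_i\Big)\mathbf e_0,\qquad y_0z\tag{2.4}$$
are bounded and banded. Here coordinates with negative index are zero. We store scalars as multiples of $\mathbf e_0$.

We first show that $T^\flat(x)_i$ depends only on $X_i=(x_{i-5},\dots,x_{i+5})$. If $T^\flat(x)_i\ne0$, then $|t-i|<3$, and so $J(x)$ is a nonempty subset of $[i-4,i+3]$. Let $x'$ be $x$ with the coordinates outside $[i-5,i+5]$ set to zero. Then $\omega_j(x')\le\omega_j(x)$, with equality for $i-5\le j\le i+4$. If either $T^\flat(x)_i$ or $T^\flat(x')_i$ is nonzero, then $J(x)$ meets $[i-4,i+3]$ and hence lies in $[i-5,i+4]$. In that case all the weights agree and $T^\flat(x)=T^\flat(x')$.

Thus $T^\flat(x)_i=\Phi_i(X_i)$, where $\Phi_i$ is continuous on the unit ball of $\mathbb R^{11}$, vanishes near $0$, and is independent of $i$ for $i\ge6$. Given $\varepsilon>0$, the Weierstrass theorem provides polynomials $p_i$, independent of $i$ for $i\ge6$, with
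$$\big|\Phi_i(X)-|X|^2p_i(X)\big|\le\varepsilon|X|^2.$$
The map $x\mapsto(|X_i|^2p_i(X_i))_i$ is within $\varepsilon\sum_i|X_i|^2\le11\varepsilon$ of $T^\flat$. Its monomials have degree at least two, so a circuit computes it using the first map in (2.4).

Next choose a polynomial $p$ with $|\psi(r)-rp(r)|\le\varepsilon r$ on $[0,1]$. Then $\sum_j\omega_j$ is within $2\varepsilon$ of a linear combination of sums $\sum_jx_j^{2a}x_{j+1}^{2b}$ with $a+b\ge1$. If $a\ge1$, such a sum is the inner product of $(x_j^{2a-1}x_{j+1}^{2b})_j$ with $x$. If $a=0$, it equals $\sum_{j\ge1}x_j^{2b-1}x_j$. Circuits compute both. Approximating $r\mapsto(1-2r)_+$ by polynomials on $[-1,3]$, we conclude that $T$ is a uniform limit of circuit outputs on $\mathbb B$.

Finally, $T=\Sigma(\chi(\|T\|^2)T)$ with $\chi(r)=1/(1+\sqrt{(1-r)_+})$. It remains to approximate $\chi$ by polynomials on $[0,2]$ and to use the last two maps in (2.4). $\square$

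### 2.3 An instance without approximate solutions

Antisymmetry places no restriction on the first argument of $N$. One group of unknowns can therefore control another without any reaction on itself, and this lets problem P run a circuit.

**Lemma 2.3.** *There are a banded instance $G(z)=z+S(z,z)-g$ with $\|g\|=1$ and a constant $c_1\in(0,1]$ such that $\|G(z)\|\ge c_1$ for all $z$.*

*Proof.* Fix the circuit of Lemma 2.2 and let $0<\kappa\le1$. The unknown $z$ consists of a scalar $s_*$, a pair $(s_0,x)\in\mathbb R\oplus\ell^2$, and triples $(s_k,v^k,w^k)\in\mathbb R\oplus\ell^2\oplus\ell^2$ for $1\le k\le q$. The scalars belong to $H_0$, and the $i$-th coordinates belong to $H_i$.

In the combinations $\xi^k,\zeta^k$, replace $\mathbf e_0$ by $s_*\mathbf e_0$, $y^0$ by $\hat y^0=x$, and $y^k$ by $\hat y^k=\kappa^{-2}w^k$ for $k\ge1$. The results $\hat\xi^k,\hat\zeta^k$ are bounded linear functions of $z$ that preserve the grading. Consider the system
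$$s_*=1,\qquad s_0+(\hat\xi^0,x)=2,\qquad x-s_0\hat\xi^0=0,\tag{2.5}$$
$$(I+\kappa K_k)(s_k,v^k,w^k)=(1,0,0),\qquad1\le k\le q,\tag{2.6}$$
where, with $A_k=P_k(\cdot,\hat\zeta^k)$,
$$K_k(s,v,w)=\big((\hat\xi^k,v),\ -s\hat\xi^k+A_k^*w,\ -A_kv\big).$$
It has the form $z+K(z)z=g$ with $g\in H_0$, where $K(z)$ is block diagonal, skew-adjoint and linear in $z$. The form $S(z;z',z'')=(K(z)z',z'')$ is bounded and antisymmetric in its last two arguments. Each of its terms either comes from some $P_k$ or couples the levels $i,i,0$. So this is a banded instance.

Suppose that some $z$ has residual of norm at most $\kappa^3$. For skew-adjoint $K$ we have $\|(I+K)^{-1}\|\le1$. Hence each block of $z$ is within $\kappa^3$ of the solution of its own linear equation, with the hatted quantities frozen. From (2.5),
$$|s_*-1|\le\kappa^3,\qquad\|x-\bar x\|\le\kappa^3,\qquad\text{where }\bar x:=\Sigma(\hat\xi^0)\in\mathbb B.$$
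This holds however large $\hat\xi^0$ may be. For (2.6), use
$$(I+\kappa K_k)^{-1}=I-\kappa K_k+\kappa^2K_k^2-\kappa^3K_k^3(I+\kappa K_k)^{-1}.$$
The last components of $K_k(1,0,0)$ and $K_k^2(1,0,0)$ are $0$ and $P_k(\hat\xi^k,\hat\zeta^k)$, respectively. Therefore
$$\|\hat y^k-P_k(\hat\xi^k,\hat\zeta^k)\|\le C\kappa\,(1+\|\hat\xi^k\|+\|\hat\zeta^k\|)^3.$$
Here and below $C$ depends only on the circuit.

The exact signals are bounded on $\mathbb B$, so induction on $k$ gives $\|\hat y^k-y^k(\bar x)\|\le C\kappa$. It follows that $\|\hat\xi^0-\xi^0(\bar x)\|\le C\kappa$, and hence
$$\|\bar x-T(\bar x)\|\le2C\kappa+1/50.$$
For small $\kappa$ this contradicts Lemma 2.1. Fix such a $\kappa$ and rescale so that $\|g\|=1$. $\square$

### 2.4 Instances near the threshold and far above it

The system $s+w^2=\Lambda$, $(1-s)w=0$ is a plain instance on $\mathbb R^2$ with a pitchfork bifurcation at $\Lambda=1$. Near that point the effective viscosity $1-s$ of the second equation is small. This leaves room to insert an arbitrary instance.

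**Lemma 2.4.** *Let $G(z)=z+S(z,z)-g$ be a plain instance on $H$ with $\|g\|\le1$ and $\|S\|\le M$. Let $0<\theta\le1/3$ and $0<\sigma\le1$. For $u=(s,w)\in\mathbb R\oplus H$, define a plain instance $F$ by*
$$N(u;u',u'')=s''(w,w')-s'(w,w'')+\sigma S(w;w',w''),\qquad f=(1-\theta\sigma^2,\ \theta^2\sigma^3g).$$
*Then $0<\|f\|\le1$, $\|N\|^2\le1+\sigma^2M^2$, and*
$$\|F(s,w)\|\le(\theta\sigma)^3\quad\Longrightarrow\quad\|G(w/(\theta\sigma))\|\le11\theta.\tag{2.7}$$

*Proof.* The bound on $f$ follows from the triangle inequality. To bound $N$, let $\|w\|=1$ and write $w'=aw+w^\perp$ with $w^\perp\perp w$. Since $S(w;w,w)=0$,
$$\|N(u,u')\|^2=a^2+s'^2-2\sigma s'S(w;w^\perp,w)+\sigma^2\|S(w,w')\|^2.$$
The third term is at most $\sigma^2M^2s'^2+\|w^\perp\|^2$. Thus the sum is at most $(1+\sigma^2M^2)\|u'\|^2$.

The components of $F$ are
$$F_s=s+\|w\|^2-1+\theta\sigma^2,\qquad F_w=(1-s)w+\sigma S(w,w)-\theta^2\sigma^3g.$$
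With $w=\theta\sigma z$ and $\varepsilon=F_s/(\theta\sigma^2)$, eliminating $s$ gives
$$F_w=\theta^2\sigma^3\big[G(z)+(\theta\|z\|^2-\varepsilon)z\big].$$
If $\|F\|\le(\theta\sigma)^3$, then $|\varepsilon|\le\theta$ and the bracket has norm at most $\theta$. Taking its inner product with $z$ yields $(1-\theta)\|z\|\le1+\theta$, so $\|z\|\le2$. Hence $\|G(z)\|\le\theta+2(4\theta+\theta)=11\theta$. $\square$

**Theorem 2.2.** *There are absolute constants $c_0,C_0,D,r$ with the following property. For every $\Lambda>1$, the class $\mathcal P(\Lambda)$ contains an infinite-dimensional $r$-banded instance, with $\dim H_i\le D$, for which*
$$\inf\mathcal R\ \ge\ \mathcal E_0(\Lambda):=\max\big\{c_0\min\{1,\Lambda-1\}^{3/2},\ 1-C_0\Lambda^{-2/5}\big\}.$$

*Proof.* Take $G$ from Lemma 2.3, and let $M=\max\{1,\|S\|\}$. Both constructions below add one scalar to $H_0$ and add terms that couple the levels $i,i,0$. They therefore preserve the band structure.

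For the first bound, apply Lemma 2.4 with $\theta=c_1/12$ and $\sigma=\min\{1,\Lambda-1\}^{1/2}/M$. The new instance lies in $\mathcal P(\Lambda)$. Since $11\theta<c_1$, (2.7) gives $\|F\|>(\theta\sigma)^3$ everywhere. So we may take $c_0=(c_1/(12M))^3$.

For the second bound, we may assume that $\Lambda\ge2+M$, after enlarging $C_0$. Put $\eta=((2+M)/\Lambda)^{1/5}\le1$. On $\mathbb R\oplus H$ take $f=(1,0)$ and
$$N(u;u',u'')=\eta^{-4}\big[s'(w-\eta sg,w'')-s''(w-\eta sg,w')+\eta^{-1}S(w;w',w'')\big].$$
Then $\|N\|\le(2+M)\eta^{-5}=\Lambda$. The components of $Y=u+N(u,u)$ are
$$Y_s=s-\eta^{-4}\big(\|w\|^2-\eta s(g,w)\big),\qquad Y_w=w+\eta^{-3}s^2G\big(w/(\eta s)\big),$$
where the second formula requires $s\ne0$.

Write $|s|=\eta^2x$. If $\|w\|\ge2\eta|s|$, then $Y_s\le\eta^2(x-2x^2)\le\eta^2/8$. Otherwise $s\ne0$, and
$$Y_s\le\eta^2(x+x^2/4),\qquad\|Y_w\|\ge\eta\,(c_1x^2-2x)_+.$$
The function $2x+x^2/2-(c_1x^2-2x)_+^2$ is bounded above on $[0,\infty)$. In both cases, therefore,
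$$\|F(u)\|^2\ge1-2Y_s+\|Y_w\|^2\ge1-C\eta^2$$
with an absolute constant $C$. This gives $\|F(u)\|\ge1-C_0\Lambda^{-2/5}$. $\square$

**Remark 2.1.** On divergence-free fields, the steady Navier-Stokes problem at any Reynolds number is a plain instance. Lemma 2.4 reduces it, to any prescribed accuracy, to an instance with $\Lambda$ as close to one as desired. Solving all instances with $\Lambda\le1.001$ would thus include solving it.

## 3 The Arrow-Hurwicz method with defect correction and the upper bounds

Throughout this section we assume (2.1) with $\Lambda\ge1$. For an artificial viscosity $\delta>0$, let $a_\delta(u,v)=a_0(u,v)+\delta(u,v)$.

### 3.1 The method

We combine defect correction [15] with the iteration of [8] for $\rho=1$. The method differs from [8, Algorithm 6] in that the correction is iterated as well. No saddle-point system is solved.

---

**Algorithm 1** The Arrow-Hurwicz method with one defect correction.

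Let $0<\delta\le1$, $\tau=\delta/(2\alpha_2^2)$ and $n\ge1$. For $g\in V'$, let $\mathrm{AH}_n(g)=(u^n,p^n)$, where $(u^0,p^0)=(0,0)$ and
$$a_\delta(u^{k+1},v)+N(u^k;u^{k+1},v)=b(v,p^k)+\langle g,v\rangle\quad\forall v\in V,$$
$$(p^{k+1}-p^k,q)+\tau b(u^{k+1},q)=0\quad\forall q\in Q.$$

Step 1. Compute $(\tilde u_0,\tilde p_0)=\mathrm{AH}_n(f)$.

Step 2. Return $(\tilde u_1,\tilde p_1)=\mathrm{AH}_n\big(f+\delta(\tilde u_0,\cdot)\big)$.

---

### 3.2 Some basic estimates

**Lemma 3.1.** *Let $\delta>0$ and $\Lambda\le1+\delta$. The equations*
$$F(u_0)+\delta u_0=0,\qquad F(u_1)+\delta u_1=\delta u_0\tag{3.1}$$
*have unique solutions in $V_{\ker}$. They satisfy $\|u_0\|\le1$, $\|u_1-u_0\|\le\delta^{1/2}$ and $\|F(u_1)\|\le\delta^{3/2}$.*

*Proof.* Both equations are instances with coercivity constant $1+\delta$. The first has parameter at most $1/(1+\delta)$, so it is uniquely solvable and $\|u_0\|\le1$. The second has parameter at most $(1+2\delta)/(1+\delta)^2<1$, so it is uniquely solvable and $\|u_1\|\le1+\delta$.

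Subtract the equations and test with $d=u_1-u_0$. By (2.3),
$$(1+\delta-\|u_0\|)\|d\|^2\le\delta(u_0,u_1-u_0)\le\delta\|u_0\|\,(1+\delta-\|u_0\|).$$
Thus $\|d\|^2\le\delta$. Finally, $F(u_1)=-\delta d$. $\square$

In the next two results, $C$ depends only on $\alpha_1,\alpha_2$ and $\beta$.

**Lemma 3.2.** *Let $0<\delta\le1$, $R=1+\delta/2$ and $\|g\|_{V'}\le(1+\delta)R$. Let $(u,p)$ solve problem P with $a_\delta,g$ in place of $a_0,f$. Then $\|u\|\le R$, and the iterates $\mathrm{AH}_n(g)$ satisfy*
$$\|u^n-u\|^2+\|p^n-p\|^2\le C\delta^{-1}(1-\delta^3/C)^n.$$

*Proof.* We follow the energy argument of [4, 8] and track the dependence on $\delta$. The parameter is at most $R/(1+\delta)<1$, so the solution exists. It satisfies $\|u\|\le R$ and, by (1.5), $\|p\|\le C$. The errors $E^k=u^k-u$ and $e^k=p^k-p$ obey
$$a_\delta(E^{k+1},v)+N(u^k;E^{k+1},v)+N(E^k;u,v)=b(v,e^k).\tag{3.2}$$
Taking $v=E^{k+1}$ gives
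$$2b(E^{k+1},e^k)\ge(2+2\delta-R)\|E^{k+1}\|^2-R\|E^k\|^2.$$
The pressure update gives
$$\tau^{-1}\|e^{k+1}\|^2\le\tau^{-1}\|e^k\|^2-2b(E^{k+1},e^k)+\tfrac\delta2\|E^{k+1}\|^2.$$
Set $W_k=\tau^{-1}\|e^k\|^2+(1+\frac34\delta)\|E^k\|^2$ and $Z_k=\|E^k\|^2+\|E^{k+1}\|^2$. The two inequalities yield
$$W_{k+1}+\tfrac\delta4Z_k\le W_k.\tag{3.3}$$
Since $W_0\le C/\delta$, we obtain $\|u^k\|\le C\delta^{-1/2}$. Then (1.5) and (3.2) give $\|e^k\|^2\le C\delta^{-1}Z_k$, so that $W_k\le C\delta^{-2}Z_k$. Inserting this in (3.3) gives $W_{k+1}\le(1-\delta^3/C)W_k$. $\square$

### 3.3 Convergence rate analysis and the optimal residual

**Theorem 3.1.** *Let $0<\delta\le1$ and $\Lambda\le1+\delta/2$. If $n\ge C\delta^{-3}\log(2/\delta)$, then Algorithm 1 returns a pair with*
$$\mathcal R(\tilde u_1,\tilde p_1)\le2\delta^{3/2}.$$

*Proof.* Let $\varepsilon=\delta^{3/2}/C'$, where $C'\ge2$ is chosen below. By Lemma 3.2, for $n$ as stated we have $\|\tilde u_0-u_0\|\le\varepsilon\le\delta/2$. Thus $\|\tilde u_0\|\le R$, and the lemma also applies to Step 2. The output is within $\varepsilon$ of the exact solution $(\hat u,\hat p)$ of that step.

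The forces for $\hat u$ and $u_1$ differ by at most $\delta\varepsilon$. Hence (2.3) gives $(1+\delta-R)\|\hat u-u_1\|\le\delta\varepsilon$, that is, $\|\hat u-u_1\|\le2\varepsilon$. By Lemma 3.1,
$$\mathcal R(\hat u,\hat p)\le\delta\|\hat u-\tilde u_0\|\le\delta^{3/2}+3\varepsilon.$$
Since $\mathcal R$ is Lipschitz on bounded sets, $\mathcal R(\tilde u_1,\tilde p_1)\le\delta^{3/2}+C\varepsilon$. Now take $C'$ large enough. $\square$

For $\Lambda=1$, every accuracy is thus attainable. For $1<\Lambda\le3/2$, the choice $\delta=2(\Lambda-1)$ matches Theorem 2.2 up to a constant factor.

**Theorem 3.2.** *The estimates (1.7) and (1.8) hold for all $\Lambda\ge1$.*

*Proof.* The lower bounds follow from Theorem 2.2. The upper bound in (1.7) follows from (2.2), Theorem 2.1, and Lemma 3.1 with $\delta=\Lambda-1$.

For the upper bound in (1.8), put $\delta_*=\Lambda^{2/5}$. Consider the pairs $(\delta,u)$ with
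$$F(u)+\delta u=0,\qquad\delta_*\le\delta\le2\Lambda,$$
and write $\mathcal J=F'(u)+\delta I$. Each pair satisfies $\|u\|\le\Lambda/(1+\delta)$.

Suppose first that $\|\mathcal Jw\|\ge\delta\|w\|/10$ for every such pair and every $w$. At $\delta=2\Lambda$ a solution exists, and $\mathcal J$ is coercive there. The implicit function theorem starts a branch, along which $\|\mathcal J^{-1}\|\le10/\delta_*$ and $du/d\delta=-\mathcal J^{-1}u$ is bounded. At an endpoint, therefore, $u$ has a limit and $\mathcal J$ remains invertible. So the branch continues down to $\delta_*$, where
$$\|F(u)\|/\Lambda\le\delta_*/(1+\delta_*)\le1-\tfrac12\Lambda^{-2/5}.$$

Otherwise there are a pair $(\delta,u)$ and a unit vector $w$ with $\|\mathcal Jw\|\le\delta/10$. Then $\|F'(u)w\|\le1.1\delta$, and
$$N(w;w,u)=a_0(w,w)-(F'(u)w,w)\ge0.9\delta.$$
With Riesz representatives taken in $V_{\ker}$, we have $F(u\pm tw)=-\delta u\pm tF'(u)w+t^2N(w,w)$. Therefore
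$$\tfrac12\sum_\pm\|F(u\pm tw)\|^2\le\delta^2\|u\|^2-1.8\delta^2t^2+t^4+1.21\delta^2t^2\le\Lambda^2-\tfrac12\delta^2t^2+t^4.$$
Take $t=\delta/2$. At one of the two points,
$$\|F\|^2/\Lambda^2\le1-\delta^4/(16\Lambda^2)\le1-\Lambda^{-2/5}/16.$$
In both cases (2.2) gives the claim. $\square$

## 4 Lower bounds for iterative methods

### 4.1 The number of linear solves

Consider plain instances on $\mathbb R^n$ with $f$ known. Put $L_w=N(w,\cdot)$ and $M_w=N(\cdot,w)$.

In a *call*, a method submits three vectors $w,w',y$ and a formula for a matrix $A$, and it receives $Ay$. The formula may be built from $I,L_w,M_w,L_{w'},M_{w'}$ by real linear combinations, products, transposes and Moore-Penrose inverses. The method has no other access to $N$. Between calls it may carry out any deterministic computation.

An Arrow-Hurwicz or Picard step is one call, with $A=(\rho^{-1}I+L_w)^{-1}$. A residual evaluation, an exact Newton solve and a Levenberg-Marquardt solve are also one call each. The model therefore includes Anderson acceleration, line searches, continuation and any adaptive choice of parameters.

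**Theorem 4.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\Lambda>1$, $n\ge n_0$ and $0\ne f\in\mathbb R^n$. For every deterministic method making at most $cn$ calls, there is a plain instance in $\mathcal P(\Lambda)$ on $\mathbb R^n$, with force $f$, on which the output has $\mathcal R\ge\mathcal E_0(\Lambda)$.*

*Proof.* Take the instance of Theorem 2.2, rescaled so that its force has norm $\|f\|$. Choose a subspace $U$ of dimension $n$ with $H^m\subset U\subset H^{m+1}$, so that $m\ge n/D-2$. Restrict $N$ to $U$. Identify $U$ isometrically with $\mathbb R^n$ in such a way that the force is $f$.

Let $w\in H^k$ with $k+r\le m$. By bandedness, $L_w$ and $M_w$ leave invariant both $H^{k+r}$ and its orthogonal complement. This property is preserved by all the operations allowed in a formula. Hence a call with vectors in $H^k$ has its answer in $H^{k+r}$. Moreover, on $H^k$ the restricted residual equals the unrestricted one.

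For orthogonal $O$ with $Of=f$, define $N_O(u;v,w)=N(Ou;Ov,Ow)$. This is an instance in $\mathcal P(\Lambda)$. A call to it returns $O^TA(Ow,Ow')Oy$, where $A$ is evaluated for $N$.

Put $k_j=j(r+3)$. We construct maps $O_j$ such that, when the method runs on $N_{O_j}$, all vectors submitted or received in its first $j$ calls are mapped by $O_j$ into $H^{k_j}$. Start with $O_0=I$.

Given $O_j$, let $O'$ be any orthogonal map that fixes $H^{k_j}$ pointwise. Replacing $O_j$ by $O'O_j$ changes none of the first $j$ answers, so the next call $(w,w',y)$ is also unchanged. Since $\dim(H^{k_j+3}\ominus H^{k_j})\ge3$, we can choose $O'$ to map $O_jw$, $O_jw'$ and $O_jy$ into $H^{k_j+3}$. Then $O_{j+1}=O'O_j$ maps the new answer into $H^{k_{j+1}}$.

Suppose the method stops after $q$ calls, where $(q+1)(r+3)\le m$. One more rotation of the same kind maps its output into $H^{k_q+1}$. There the relative residual is at least $\mathcal E_0(\Lambda)$, by Theorem 2.2. The condition on $q$ holds for $q\le cn$ if $c$ is small and $n$ is large. $\square$

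### 4.2 Explicitly given coefficients

A method that reads the coefficients of $N$ falls outside the preceding model. For such methods we use the Pure-Circuit problem, which is PPAD-complete [5, Theorem 2.1]. Its input is a set of nodes, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Theorem 4.2.** *Fix $\Lambda>1$. The following problem is PPAD-complete. The input is a plain instance on $\mathbb R^n$ with rational coefficients, promised to lie in $\mathcal P(\Lambda)$, and a positive integer $j$ written in unary. The task is to find a rational vector with $\mathcal R\le1/j$.*

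*Proof.* The Picard map $\Pi(w)=(I+L_w)^{-1}f$ is computable in polynomial time and has Lipschitz constant at most $\|N\|\|f\|$. It takes values in the ball of radius $\|f\|$, so it maps a cube into itself. Finding a point of small displacement for such a map is in PPAD [9]. Since $F(w)=(I+L_w)(w-\Pi(w))$, our problem is in PPAD.

For hardness, give each node $v$ two unknowns and the equations
$$x_v+y_vx_v'=1,\qquad x_v'-y_vx_v=0,$$
where $y_v$ is a linear function of the $x$ variables. This is a plain instance $G_0$. If its residual has norm at most $\varepsilon$, then
$$|x_v-h(y_v)|\le\varepsilon,\qquad h(y):=1/(1+y^2).$$
Let $a=2^{-12}$ and $\varepsilon\le a$, so that $x_v\ge-a$. Read $v$ as $0$ if $|x_v|\le a$, as $1$ if $x_v\ge1/2$, and as $\bot$ otherwise.

For a NOR gate with inputs $u,v$, give the output $y=2^8(x_u+x_v)$. If both inputs read $0$, then $h(y)\ge64/65$. If one reads $1$, then $h(y)<a/2$.

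For a PURIFY gate with input $u$, add an auxiliary node $v$ with $y_v=x_u/a$. Give the two outputs $y=(\mu/a)^2x_v$, with $\mu=1/2$ and $\mu=1/32$ respectively. Up to $O(\varepsilon)$, their values are
$$\phi_\mu(x_u)=h\big(\mu^2/(a^2+x_u^2)\big).$$
We have $\phi_\mu(x)<a/2$ for $|x|\le\mu/16$, and $\phi_\mu(x)\ge\phi_\mu(\mu)>1/2$ for $|x|\ge\mu$. So an input in $\{0,1\}$ is copied to both outputs. Moreover, the first output reads $0$ if $|x_u|\le1/32$, and the second reads $1$ if $|x_u|\ge1/32$. All margins are absolute, so a small absolute rational $\varepsilon$ enforces every gate.

Let $k$ be the total number of nodes, and put $G(z)=G_0(kz)/k$. Its force has norm at most $1$, and its trilinear form has norm at most $M=O(k)$. Apply Lemma 2.4 with $\theta=\varepsilon/(11k)$ and $\sigma=1/(Ck)$, where the integer $C=C(\Lambda)$ is so large that $1+\sigma^2M^2\le\Lambda^2$. The resulting instance is rational and lies in $\mathcal P(\Lambda)$. By (2.7), any vector with $\mathcal R\le(\theta\sigma)^3$ yields a valid assignment. Finally, $(\theta\sigma)^{-3}=O(k^6)$. $\square$

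**Remark 4.1.** For $\Lambda\le1$, Theorem 3.1 solves the same problem with a number of arithmetic operations polynomial in $n$ and $j$.

## 5 Some applications

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain. Let $X$ be the closure in $H_0^1(\Omega)^d$ of the smooth, compactly supported, divergence-free fields, with norm $\|\nabla v\|_0$. Write $c(u;v,w)=\int_\Omega(u\cdot\nabla)v\cdot w\,dx$.

### 5.1 Galerkin discretizations of the steady Navier-Stokes equations

**Problem $P_n$.** Given a subspace $X_n\subset X$ of dimension $n$, find $u\in X_n$ such that
$$\nu(\nabla u,\nabla v)+c(u;u,v)=(\mathbf f,v)\qquad\forall v\in X_n.$$

Its parameter and its residual are computed with the norms of $c$ and $\mathbf f$ restricted to $X_n$. The next result is an elementary Galerkin counterpart of Tao's embedding of quadratic energy-conserving systems into the Euler equations on manifolds [21].

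**Theorem 5.1.** *Let $\nu>0$. Every plain instance on $\mathbb R^n$ coincides, up to an isometry and scaling, with a problem $P_n$ in which $\mathbf f$ and the elements of $X_n$ are smooth and compactly supported. The parameter and the relative residuals are unchanged. In particular, the hard instances of Theorems 4.1 and 4.2 are problems of this form.*

*Proof.* In a small ball choose smooth, compactly supported, divergence-free fields $\varphi_1,\varphi_2,\varphi_3$ as follows. Take $\varphi_2\ne0$ and $\varphi_3=\partial_1\varphi_2/\|\partial_1\varphi_2\|_0^2$. Let $\varphi_1$ equal the first coordinate vector near the support of $\varphi_2$. Then
$$c(\varphi_1;\varphi_2,\varphi_3)=1=-c(\varphi_1;\varphi_3,\varphi_2),$$
and the other four permutations give zero.

Write $N(x;y,z)=\sum_i\sum_{j<k}N_{ijk}\,x_i(y_jz_k-y_kz_j)$. For each such $(i,j,k)$, and each of the four sign triples with $\epsilon_1\epsilon_2\epsilon_3=1$, place a translate of
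$$\tfrac14\epsilon_1N_{ijk}x_i\varphi_1+\epsilon_2x_j\varphi_2+\epsilon_3x_k\varphi_3$$
in its own ball inside $\Omega$, the balls being disjoint. Let $\Psi_0x$ be the sum of these fields. Summing over the signs cancels every term in which some $\varphi_l$ is repeated. Therefore $c(\Psi_0x;\Psi_0y,\Psi_0z)=N(x;y,z)$.

Define $\Gamma$ by $(\nabla\Psi_0x,\nabla\Psi_0y)=x\cdot\Gamma y$, and choose $\lambda>\|\Gamma\|$. In $n$ further disjoint balls take smooth, compactly supported, divergence-free fields $\chi_l$ with $\|\nabla\chi_l\|_0=1$. Set
$$\Psi x=\nu\lambda\Big[\Psi_0x+\sum_l\big((\lambda I-\Gamma)^{1/2}x\big)_l\,\chi_l\Big].$$
Since $c(\chi_l;\chi_l,\chi_l)=0$,
$$\nu(\nabla\Psi x,\nabla\Psi y)=(\nu\lambda)^3x\cdot y,\qquad c(\Psi x;\Psi y,\Psi z)=(\nu\lambda)^3N(x;y,z).$$
Take $X_n=\Psi\mathbb R^n$ and $\mathbf f=-\nu\Delta\Psi f$. Then $(\mathbf f,\Psi y)=(\nu\lambda)^3f\cdot y$, and the claim follows. $\square$

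### 5.2 Nonlinearities satisfying the Ladyzhenskaya estimate

The convective form also has a compactness property, expressed by the classical estimate (cf. [6, 22])
$$|N(u;v,w)|\le2\,[u]\,\|\nabla v\|_0\,[w],\qquad[u]:=\|u\|_0^{1-d/4}\|\nabla u\|_0^{d/4}.\tag{5.1}$$
Even with (5.1) added to the hypotheses, the cost grows rapidly with the data. As in Tao's averaged equation [20], the hard form below obeys the classical estimate but is not the convective form itself. We take $\nu=1$, so that $\mathrm{Gr}=\|f\|_{X'}$ plays the role of the Grashof number.

**Theorem 5.2.** *There is $c=c(\Omega)>0$ such that the following holds for all sufficiently large $\mathrm{Gr}$. For every deterministic method on $X$ making at most $c\,\mathrm{Gr}^{2d/(4-d)}$ calls, there are a force of norm $\mathrm{Gr}$ and a form $N$ satisfying (1.4) and (5.1) for which the output has $\mathcal R\ge0.99$. The exponent is $2$ for $d=2$ and $6$ for $d=3$.*

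*Proof.* Fix $\Lambda$ with $\mathcal E_0(\Lambda)\ge0.99$. Let $\Pi_n$ be the projection onto the first $n$ Stokes eigenfunctions. It is orthogonal in both $L^2$ and $X$. The min-max principle, applied to $n$ disjointly supported rescaled copies of one field, gives $\lambda_n\le Cn^{2/d}$ for the $n$-th eigenvalue. Also,
$$\|\nabla\Pi_nu\|_0\le\min\{\lambda_n^{1/2}\|u\|_0,\ \|\nabla u\|_0\}\le\lambda_n^{(4-d)/8}[u].$$
Choose $n$ of order $\mathrm{Gr}^{2d/(4-d)}$ such that $\lambda_n^{(4-d)/4}\le\mathrm{Gr}/\Lambda$.

Take $f\in\Pi_nX$ of norm $\mathrm{Gr}$. Every plain instance in $\mathcal P(\Lambda)$ on $\Pi_nX$ with this force has $\|N\|\le\Lambda/\mathrm{Gr}$. Its extension $N(\Pi_n\cdot;\Pi_n\cdot,\Pi_n\cdot)$ to $X$ therefore satisfies (5.1).

On the orthogonal complement of $\Pi_nX$, every formula acts as a known scalar. Hence one call on $\Pi_nX$ simulates one call on $X$. Moreover, $\|F(u)\|\ge\|F(\Pi_nu)\|$. The result now follows from Theorem 4.1. $\square$

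## 6 Conclusions

For the abstract problem P, the value $\Lambda=1$ is the exact threshold for guaranteed existence and uniqueness. It is also the threshold for reaching arbitrary accuracy deterministically with a number of linear solves independent of the dimension. Above it, the best guaranteed residual obeys the two-sided estimates (1.7) and (1.8), and near it one defect correction attains the optimal order. A dimension-independent convergence theory for large data must therefore use more than (1.3)–(1.5). By Theorem 5.2, adding the Ladyzhenskaya estimate does not give iteration counts independent of the data.

We have not treated randomized methods in Theorem 4.1, and we do not claim that the iteration count in Theorem 3.1 is optimal. Nor do the results locate the threshold for the continuous Navier-Stokes equations on a given domain, or for a standard finite element pair.
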